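# Well-posedness of molecular ground state problems in orbital-invariant tensor formats of finite and infinite rank

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize the Coulomb energy of $N$ electrons over a closed set of normalized tensors that is invariant under unitary changes of the orbitals. The total nuclear charge is assumed to satisfy $Z>N-1$. We show that a minimizing sequence is relatively compact in $H^1$ if and only if its occupation numbers have uniformly small tails. Hence every such set with a bounded number of orbitals contains a ground state, whatever the constraints on the coefficients. For infinitely many orbitals the tail condition holds automatically in two cases: for sets that are stable under all bounded linear maps of the orbitals, and for sets that are stable under occupation projections in a basis in which the density matrix is bounded by a fixed multiple of its diagonal. In particular, the doubly occupied and the strongly orthogonal geminal formats have ground states without any truncation of the orbital set. An example shows that closedness and invariance alone are not sufficient.

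**Mathematics Subject Classification (2020)** 15A69 · 49J45 · 81V55

## 1 Introduction

Uschmajew [16] proved that a tensor in a product of Hilbert spaces has best approximations in the Tucker format, in several orthogonal formats, and in the canonical format with bounded coefficients. His proof relaxes the orthonormality of the factors to an inequality for their Gram matrix and then uses convexity to return to the Stiefel manifold. He names quantum chemistry as a reason for working in infinite dimension. There, however, the tensor to be approximated is unknown, and one minimizes an energy over the format. We ask for which formats this problem is well-posed.

The convex argument meets two obstacles. The energy is neither concave nor weakly continuous, and electrons may escape to infinity. Moreover, several classical formats use infinitely many orbitals, and then even linear problems can be ill-posed. For an orthonormal basis $(e_k)_{k\ge1}$, the functional $\sum_{k\ge1}2^{-k}\operatorname{Re}\langle e_k,\phi_k\rangle$ has no maximizer among orthonormal sequences $\phi_0,\phi_1,\dots$, because the optimal choice leaves no room for $\phi_0$.

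For $Z>N-1$, existence has been established one format at a time. Zhislin [17] treated the unrestricted problem, and Lieb and Simon [13] treated single Slater determinants; see also [14] and, for spin-restricted models, [6]. Le Bris [9] obtained the first multiconfiguration results. Friesecke [4] and Lewin [10] solved the case of all determinants built from finitely many orbitals. Lewin also covered many of the incomplete configuration sets used in practice, and later developed a geometric theory of finite-rank states [11]. We know of no result for arbitrary constraints on the coefficients, or for the pair formats of [1, 8, 15] with infinitely many orbitals and a general number of electrons.

We give one theory for all of these, always assuming $Z>N-1$. Theorem 2.5 applies to *every* closed, unitarily invariant set. It says that compactness can be lost only by spreading a fixed mass over more and more orbitals, each with vanishing occupation. Theorem 2.10 excludes this under either of two algebraic conditions on the set. No binding inequality has to be verified, and the set need not be a manifold. Section 3 contains the applications and an ill-posed example.

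The relaxed constraint goes back to [13], and its interpretation as a localization of a many-body state is taken from [3, 11]. Placing an electron in a distant shell is Zhislin's idea. The new point is a comparison of scales that is independent of the format. Clearing all space beyond radius $L$ costs only $o(1/L)$, whereas any orbital placed there gains a multiple of $1/L$ times its occupation. Mass with vanishing occupation numbers is first collected, either by orthogonal projections or by a random compression to about $L^{6/5}$ orbitals.

The proofs are non-constructive and say nothing about uniqueness. If a format is not closed, we obtain a minimizer only in its closure. Infinite configuration sets are covered under a condition of bounded overlap, and the case of an arbitrary infinite set remains open.

## 2 Energy minimization on invariant sets

### 2.1 Orbitals, occupation numbers and energy

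Let $\mathfrak h=L^2(\mathbb R^3;\mathbb C^p)$ be the space of orbitals, let $\mathfrak K$ be a finite-dimensional Hilbert space, and put
$$\mathscr H=\mathfrak h^{\otimes N}\otimes\mathfrak K .$$
Spin orbitals correspond to $p=2$ and $\mathfrak K=\mathbb C$. Spin-restricted orbitals correspond to $p=1$ and $\mathfrak K=(\mathbb C^2)^{\otimes N}$. Antisymmetry is regarded as a property of the format and is not used in this section.

For an operator $A$ on $\mathfrak h$, we write $A_i$ for its action on the $i$-th factor and $A^{\otimes N}=A_1\cdots A_N$. Inner products are linear in the second argument, $|w\rangle\langle\xi|$ is the map $u\mapsto\langle\xi,u\rangle w$, and $\preceq$ is the Loewner order. All projections are orthogonal.

The *density matrix* $\gamma_\Psi\succeq0$ of $\Psi\in\mathscr H$ is defined by
$$\operatorname{tr}(A\gamma_\Psi)=\sum_{i=1}^N\langle\Psi,A_i\Psi\rangle .$$
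Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are the *occupation numbers*, and its rank is the number of orbitals of $\Psi$. Set
$$\tau_K(\Psi)=\sum_{k>K}\lambda_k=\min_{\operatorname{rank}\Pi\le K}\ \sum_{i=1}^N\|(I-\Pi)_i\Psi\|^2, \tag{2.1}$$
where $\Pi$ runs over projections. A set of unit vectors is *tight* if $\tau_K\to0$ uniformly on it as $K\to\infty$. By (2.1), the function $\tau_K^{1/2}$ is Lipschitz with constant $\sqrt N$. Hence relatively compact sets are tight. Tightness is a condition on eigenvalues only and says nothing about the location of the orbitals.

Fix finitely many nuclei with positions $R_b$ and charges $Z_b>0$. **We assume throughout that $Z=\sum_bZ_b>N-1$.** Put
$$V(x)=-\sum_b\frac{Z_b}{|x-R_b|},\qquad h=-\tfrac12\Delta+V,\qquad W_{ij}=\frac1{|x_i-x_j|}.$$
The energy is the quadratic form
$$\mathcal E(\Psi)=\sum_i\langle\Psi,h_i\Psi\rangle+\sum_{i<j}\langle\Psi,W_{ij}\Psi\rangle$$
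on $H^1$, with $\mathcal E=+\infty$ elsewhere.

Hardy's inequality $\||x-y|^{-1}u\|\le2\|\nabla u\|$ shows that $h\succeq-2Z^2$ and that unit vectors of bounded energy are bounded in $H^1$. For $U=V_i$ or $U=W_{ij}$ it also gives
$$|\langle u,Uu\rangle-\langle u',Uu'\rangle|\le C\|u-u'\|\,(\|\nabla_iu\|+\|\nabla_iu'\|). \tag{2.2}$$

**Definition 2.1** A *format* is a nonempty closed set $\mathscr M\subset\mathscr H$ of unit vectors such that $U^{\otimes N}\mathscr M=\mathscr M$ for every unitary $U$ on $\mathfrak h$. We write $E=E(\mathscr M)=\inf_{\mathscr M}\mathcal E$. The format is *well-posed* if every minimizing sequence has a subsequence that converges in $H^1$ to a minimizer.

Every isometry $J$ of $\mathfrak h$ is a strong limit of unitaries, since its restriction to a finite-dimensional subspace extends to a unitary. Thus $J^{\otimes N}\mathscr M\subset\mathscr M$.

### 2.2 The relaxed energy

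Let $\mathscr R$ be the set of finite-rank operators $B$ on $\mathfrak h$ with $B^*B\preceq I$ and range in $H^1$. Such an operator maps orthonormal systems into the relaxed Stiefel manifold of [16]. Let $\mathscr R_L$ consist of those $B\in\mathscr R$ whose range is supported in $\{|x|\le L\}$. For $B\in\mathscr R$ define the bounded operator
$$H_B=\sum_i(B^*hB)_i+\sum_{i<j}B_i^*B_j^*\,W_{ij}\,B_iB_j\ \succeq\ -2NZ^2 .$$

We shall use two properties of $H_B$. Let $Q$ be a projection on $\mathfrak h$. First, if $BQ=0$, then $H_B$ commutes with every $Q_i$. Second, for unit vectors $\Psi$,
$$\big|\langle\Psi,(H_B-H_{B(I-Q)})\Psi\rangle\big|\le C_B\,\big(\operatorname{tr}BQ\gamma_\Psi QB^*\big)^{1/2}, \tag{2.3}$$
with $C_B$ independent of $Q$ and $\Psi$. Indeed, the forms $h$ and $W$ are bounded on $\operatorname{ran}B$ and on its tensor square, respectively, and the trace equals $\sum_i\|(BQ)_i\Psi\|^2$.

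**Lemma 2.2** *For every format $\mathscr M$, every $\Psi\in\mathscr M$ and every $B\in\mathscr R$ we have $\langle\Psi,H_B\Psi\rangle\ge E$. In particular, $E\le0$.*

*Proof* Let $\delta>0$. The functions orthogonal to $\operatorname{ran}B$ whose Fourier transforms are supported in the ball of radius $\delta$ form an infinite-dimensional closed subspace. Choose an isometry $S$ from $\mathfrak h$ into this subspace, and put $T=S(I-B^*B)^{1/2}$. Then $J=B+T$ is an isometry, so $J^{\otimes N}\Psi\in\mathscr M$.

Since $J^*J=I$, we have $\mathcal E(J^{\otimes N}\Psi)=\langle\Psi,H_J\Psi\rangle$, where $H_J$ is given by the same formula as $H_B$. Now $\|\nabla T\|\le\delta$. Hardy's inequality gives $\|VT\|\le2Z\delta$ and $\|W_{ij}T_i\|\le2\delta$. As $\nabla B$ is bounded, it follows that $\|H_J-H_B\|=O(\delta)$. Let $\delta\to0$. The last assertion is the case $B=0$. □

The next lemma improves this inequality when $B$ leaves an occupied orbital unused. From now on, $c,C>0$ denote constants that depend only on $N$ and the nuclei, and $L$ is large enough in terms of the same data.

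**Lemma 2.3** *Let $B\in\mathscr R_L$, and let $\xi$ be a unit vector with $B\xi=0$. Then*
$$\langle\Psi,(H_B-E)\Psi\rangle\ge\frac cL\,\langle\xi,\gamma_\Psi\xi\rangle\qquad\text{for all }\Psi\in\mathscr M .$$

*Proof* Fix a smooth, normalized, radial $w_0\in\mathfrak h$ supported in $1<|x|<2$. Put $w=L^{-3/2}w_0(\cdot/L)$ and $\kappa=\int|w_0|^2|x|^{-1}dx$. By Newton's theorem [12], the potential $v=|w|^2*|x|^{-1}$ is at most $\kappa/L$ everywhere and equals $\kappa/L$ for $|x|\le L$. Therefore
$$\langle w,hw\rangle=\frac{\|\nabla w_0\|^2}{2L^2}-\frac{Z\kappa}L .$$

Let $P=|\xi\rangle\langle\xi|$ and $B'=B+|w\rangle\langle\xi|$. Then $B'^*B'=B^*B+P\preceq I$, so $B'\in\mathscr R$. Since $w$ and the range of $B$ have disjoint supports, all mixed terms vanish, and
$$H_{B'}=H_B+\langle w,hw\rangle\sum_iP_i+\sum_{i\ne j}P_i(B^*vB)_j+\langle w,vw\rangle\sum_{i<j}P_iP_j .$$
The last two terms together are bounded above by
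$$\frac\kappa L\sum_{i\ne j}P_i(B^*B+P)_j\preceq\frac{(N-1)\kappa}L\sum_iP_i .$$
Because $Z>N-1$, we get $H_{B'}\preceq H_B-(c/L)\sum_iP_i$ for large $L$. Now apply Lemma 2.2 to $B'$. □

Passing to $\mathscr R_L$ costs less than this gain, even if mass escapes.

**Lemma 2.4** *Let $(\Psi_n)$ be a sequence of unit vectors with bounded energy. There are a subsequence, operators $B_L\in\mathscr R_L$, and numbers $\varepsilon_L\to0$ as $L\to\infty$, such that along the subsequence*
$$\limsup_{n\to\infty}\big(\langle\Psi_n,H_{B_L}\Psi_n\rangle-\mathcal E(\Psi_n)\big)\le\frac{\varepsilon_L}L\qquad\text{for all large }L. \tag{2.4}$$

*Proof* Let $\rho_n$ be the one-particle density of $\Psi_n$, which has integral $N$. Along a subsequence, $\rho_n$ converges to a finite measure $\rho$ when tested against continuous functions that vanish at infinity.

Choose a smooth $\chi_0$ with values in $[0,1]$, equal to one for $|x|\le1/2$ and supported in $|x|<1$, such that $(1-\chi_0^2)^{1/2}$ is smooth. Put $\chi=\chi_0(\cdot/L)$. We first take $B=\chi$ in the formula for $\langle\Psi_n,H_B\Psi_n\rangle$ and compare with $\mathcal E(\Psi_n)$.

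The repulsion does not increase. For the kinetic energy we use the IMS identity: with $\tilde\chi=(1-\chi^2)^{1/2}$,
$$\|\nabla(\chi u)\|^2+\|\nabla(\tilde\chi u)\|^2=\|\nabla u\|^2+\int(|\nabla\chi|^2+|\nabla\tilde\chi|^2)|u|^2 .$$
It shows that the kinetic energy increases by at most $O(L^{-2})$. The attraction term increases by $\int(1-\chi^2)|V|\rho_n$. For large $L$, the function $(1-\chi^2)|V|$ is continuous and vanishes at infinity. Hence this integral converges to
$$\int(1-\chi^2)|V|\,d\rho\le\frac CL\,\rho(\{|x|\ge L/2\})=o(1/L).$$

It remains to achieve finite rank. Let $\Pi$ project onto the Dirichlet eigenfunctions of $-\Delta$ in the ball of radius $L$ with eigenvalue at most $L^4$, extended by zero. Set $B_L=\Pi\chi\in\mathscr R_L$. Then
$$\|\nabla_i(B_L)_i\Psi_n\|\le\|\nabla_i\chi_i\Psi_n\|,\qquad\|(\chi-B_L)_i\Psi_n\|\le L^{-2}\|\nabla_i\chi_i\Psi_n\| .$$
Thus replacing $\chi$ by $B_L$ does not increase the kinetic energy. By (2.2) and the $H^1$ bound, it changes the potential terms by $O(L^{-2})$, uniformly in $n$. □

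### 2.3 Compactness of minimizing sequences

**Theorem 2.5** *Let $Z>N-1$ and let $\mathscr M$ be any format. A minimizing sequence is relatively compact in $H^1$ if and only if it is tight. In that case all its limit points are minimizers. In particular, every tight format is well-posed.*

*Proof* We have already seen that compactness implies tightness. For the converse it suffices to extract one convergent subsequence from a tight minimizing sequence $(\Psi_n)$.

Pass to the subsequence of Lemma 2.4 and write $\gamma_n=\gamma_{\Psi_n}$. Fix finite-rank projections $\Pi_m$ increasing to $I$, and put $\Pi_m^\perp=I-\Pi_m$. Let $\xi$ be a unit vector in the range of $\Pi_m^\perp$. We apply Lemma 2.3 to $B_L(I-|\xi\rangle\langle\xi|)$ and use (2.3). This gives
$$\frac cL\langle\xi,\gamma_n\xi\rangle\le\langle\Psi_n,H_{B_L}\Psi_n\rangle-E+C_{B_L}\sqrt N\,\|B_L\Pi_m^\perp\| .$$
Take the supremum over $\xi$. Then let $n$, $m$ and $L$ tend to infinity, in this order. Since $B_L$ has finite rank, (2.4) yields
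$$\lim_{m\to\infty}\limsup_{n\to\infty}\|\Pi_m^\perp\gamma_n\Pi_m^\perp\|=0. \tag{2.5}$$

The eigenvalues of $\Pi_m^\perp\gamma_n\Pi_m^\perp$ do not exceed those of $\gamma_n$. Therefore, for every $K$,
$$\|\Psi_n-\Pi_m^{\otimes N}\Psi_n\|^2\le\operatorname{tr}(\Pi_m^\perp\gamma_n)\le K\|\Pi_m^\perp\gamma_n\Pi_m^\perp\|+\tau_K(\Psi_n).$$
The range of $\Pi_m^{\otimes N}$ is finite-dimensional. By (2.5) and tightness, $(\Psi_n)$ is thus relatively compact in $\mathscr H$.

Let a subsequence converge in $\mathscr H$ to $\Psi\in\mathscr M$. It converges weakly in $H^1$, and by (2.2) its potential energy converges. Weak lower semicontinuity of the kinetic energy gives $\mathcal E(\Psi)\le E$, so equality holds. The kinetic energies therefore converge as well, and the convergence is strong in $H^1$. □

Taking the closure of an ansatz does not change its energy.

**Lemma 2.6** *Let $\mathscr M_0$ be a dense subset of a format $\mathscr M$, with $J^{\otimes N}\mathscr M_0\subset\mathscr M_0$ for all isometries $J$. Then $\inf_{\mathscr M_0}\mathcal E=E(\mathscr M)$.*

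*Proof* Let $\varepsilon>0$. Lemma 2.4, applied to a constant sequence, gives $\Psi\in\mathscr M$ and $B\in\mathscr R$ with $\langle\Psi,H_B\Psi\rangle<E+\varepsilon$. Since $H_B$ is bounded, we may take $\Psi\in\mathscr M_0$. The proof of Lemma 2.2 then gives $\inf_{\mathscr M_0}\mathcal E<E+\varepsilon$. □

### 2.4 Formats with infinitely many orbitals

Formats of infinite rank are usually not tight. We now give two conditions under which their minimizing sequences are tight nevertheless. Write $\mathbb C\mathscr M$ for the closed cone of scalar multiples of elements of $\mathscr M$. Given an orthonormal basis $(\phi_k)$ of $\mathfrak h$, let
$$n_k=I-(I-|\phi_k\rangle\langle\phi_k|)^{\otimes N}.$$
These commuting projections select the part of a tensor in which $\phi_k$ is occupied.

**Definition 2.7** A format $\mathscr M$ is *linearly stable* if $A^{\otimes N}\mathscr M\subset\mathbb C\mathscr M$ for every bounded operator $A$ on $\mathfrak h$.

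It is *occupation stable* if there are a constant $C_0$ and a dense subset $\mathscr M_0\subset\mathscr M$ such that every $\Psi\in\mathscr M_0$ admits an orthonormal basis $(\phi_k)$ of $\mathfrak h$ with the following properties:

(i) $\gamma_\Psi\preceq C_0\sum_kd_k|\phi_k\rangle\langle\phi_k|$, where $d_k=\langle\phi_k,\gamma_\Psi\phi_k\rangle$;

(ii) every finite product of projections $n_k$ and $I-n_k$ maps $\Psi$ into $\mathbb C\mathscr M$.

Linear stability is typical of formats without orthogonality constraints. Occupation stability is typical of formats that prescribe a sparsity pattern in an orthonormal basis. In both cases we extend Lemma 2.3 from one unused orbital to arbitrarily many, by proving
$$\operatorname{tr}(Q\gamma_\Psi)\le CL\,\langle\Psi,(H_B-E)\Psi\rangle+CL^{-1/5}\qquad\text{for all }B\in\mathscr R_L\text{ with }BQ=0. \tag{2.6}$$
The constants must not depend on the rank of the projection $Q$.

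**Lemma 2.8** *Let $\Psi\in\mathscr M$ and $(\phi_k)$ satisfy* (ii). *Then* (2.6) *holds for $Q=\sum_{k\in F}|\phi_k\rangle\langle\phi_k|$ and every finite set $F$.*

*Proof* For $\sigma\subset F$ put
$$\Psi_\sigma=\prod_{k\in\sigma}n_k\prod_{k\in F\setminus\sigma}(I-n_k)\,\Psi\in\mathbb C\mathscr M .$$
These vectors form an orthogonal decomposition of $\Psi$, and $H_B$ commutes with the projections that define it. If $k\in\sigma$, then $\langle\phi_k,\gamma_{\Psi_\sigma}\phi_k\rangle\ge\|\Psi_\sigma\|^2$. Use Lemma 2.2 for $\sigma=\emptyset$, and Lemma 2.3 with $\xi=\phi_k$ for some $k\in\sigma$ otherwise. This gives
$$\langle\Psi,(H_B-E)\Psi\rangle=\sum_\sigma\langle\Psi_\sigma,(H_B-E)\Psi_\sigma\rangle\ge\frac cL\sum_{\sigma\ne\emptyset}\|\Psi_\sigma\|^2\ge\frac c{NL}\operatorname{tr}(Q\gamma_\Psi).\qquad\square$$

A linearly stable format need not be stable under these projections, since an orbital may be occupied several times. Instead we compress the range of $Q$ at random. The shell at distance $L$ has room for many more than $L$ orbitals of kinetic energy $o(1/L)$, and this makes the compression error negligible.

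**Lemma 2.9** *If $\mathscr M$ is linearly stable, then* (2.6) *holds for every $\Psi\in\mathscr M$ and every finite-rank projection $Q$.*

*Proof* *Step 1: orbitals in the shell.* Tile $\mathbb R^3$ by cubes of side $L^{3/5}$, and keep the $m$ cubes that lie in $L<|x|<2L$. Then $m$ is of order $L^{6/5}$. Rescale and translate a fixed smooth bump function to obtain normalized orbitals $w_1,\dots,w_m$, one supported in each cube. They satisfy $\|\nabla w_a\|^2=O(L^{-6/5})$. Put
$$v_a=|w_a|^2*|x|^{-1},\qquad\bar\rho=\frac1m\sum_a|w_a|^2,\qquad\bar v=\frac1m\sum_av_a .$$
The densities $L^3\bar\rho(L\,\cdot)$ are uniformly bounded and supported in $1<|x|<2$. They converge weakly to the uniform probability density on this shell. Their potentials are equicontinuous and decay uniformly, so they converge uniformly. By Newton's theorem there is $\kappa>0$ such that
$$\sup\bar v\le\frac{\kappa+o(1)}L,\qquad\frac1m\sum_a\langle w_a,hw_a\rangle=-\frac{Z\kappa+o(1)}L. \tag{2.7}$$

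*Step 2: random compression.* Choose an isometry $J$ of $\mathfrak h$ and orthonormal vectors $f_1,\dots,f_m$ orthogonal to its range. Let $\xi_1,\dots,\xi_m$ be independent, circularly symmetric complex Gaussian vectors with covariance $Q/m$. Define
$$A=J(I-Q)+\sum_a|f_a\rangle\langle\xi_a|,\qquad B'=BJ^*+\sum_a|w_a\rangle\langle f_a| .$$
Then $B'\in\mathscr R$. Linear stability and Lemma 2.2 give
$$0\le\langle A^{\otimes N}\Psi,(H_{B'}-E)A^{\otimes N}\Psi\rangle. \tag{2.8}$$

For $S\subset\{1,\dots,N\}$ let $\Psi_S=\prod_{i\in S}Q_i\prod_{j\notin S}(I-Q)_j\Psi$. For $\mathbf a\in\{1,\dots,m\}^S$ let
$$Y_{S,\mathbf a}=\sum_{i\in S}\langle w_{a_i},hw_{a_i}\rangle+\sum_{i\in S,\,j\notin S}(B^*v_{a_i}B)_j+\sum_{i,j\in S,\ i<j}\int v_{a_i}|w_{a_j}|^2 .$$
The $w_a$ and the range of $B$ have mutually disjoint supports. Hence $H_{B'}$ preserves each subspace in which the factors $i\in S$ are equal to $f_{a_i}$ and the other factors lie in $\operatorname{ran}J$. Since $BQ=0$, the right side of (2.8) equals
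$$\sum_{S,\mathbf a}\Big\langle\Psi_S,\,(H_B-E+Y_{S,\mathbf a})\prod_{i\in S}\big(|\xi_{a_i}\rangle\langle\xi_{a_i}|\big)_i\,\Psi_S\Big\rangle .$$
We take expectations. By Wick's formula for complex Gaussian moments,
$$0\le\sum_Sm^{-|S|}\sum_{\mathbf a}\ \sum_{\pi:\ \mathbf a\circ\pi=\mathbf a}\langle\Psi_S,(H_B-E+Y_{S,\mathbf a})\,\pi\Psi_S\rangle, \tag{2.9}$$
where $\pi$ permutes the factors $\mathfrak h$ indexed by $S$.

*Step 3: the estimate.* By (2.7), the average of $Y_{S,\mathbf a}$ over $\mathbf a$ is bounded above by
$$|S|\,\frac{-Z\kappa+(N-1)\kappa+o(1)}L\le-\frac{c|S|}L .$$
Moreover, $H_B$ commutes with the $Q_i$, and $\sum_S|S|\,\|\Psi_S\|^2=\operatorname{tr}(Q\gamma_\Psi)$. Thus the terms of (2.9) with $\pi=\mathrm{id}$ contribute at most
$$\langle\Psi,(H_B-E)\Psi\rangle-\frac cL\operatorname{tr}(Q\gamma_\Psi).$$

The other terms require a repeated entry in $\mathbf a$. This happens for a fraction of at most $N^2/m$ of the tuples. By Hardy's inequality, $\|Y_{S,\mathbf a}\|\le C$. On the subspace to which $\Psi_S$ belongs, the positive operator $H_B+2NZ^2$ acts only on the factors outside $S$, so it commutes there with $\pi$. Consequently,
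$$|\langle\Psi_S,(H_B+2NZ^2)\pi\Psi_S\rangle|\le\langle\Psi_S,(H_B+2NZ^2)\Psi_S\rangle .$$
Since $-2NZ^2\le E\le0$, the terms with $\pi\ne\mathrm{id}$ contribute at most
$$\frac Cm\big(1+\langle\Psi,(H_B-E)\Psi\rangle\big).$$
Insert both bounds in (2.9) and use $m\ge cL^{6/5}$ to obtain (2.6). □

**Theorem 2.10** *Let $Z>N-1$. Every format that is linearly stable or occupation stable is well-posed.*

*Proof* In the linearly stable case take $\mathscr M_0=\mathscr M$, and let $(\phi_k)$ be an eigenbasis of $\gamma_\Psi$. Then (i) holds with $C_0=1$. So in both cases each $\Psi\in\mathscr M_0$ has a basis that satisfies (i), and (2.6) holds for the projections onto finitely many basis vectors.

Let $(\Psi_n)$ be a minimizing sequence. Pass to the subsequence of Lemma 2.4, and choose $\Psi_n'\in\mathscr M_0$ with $\|\Psi_n'-\Psi_n\|\to0$. Since $H_{B_L}$ is bounded,
$$\limsup_n\langle\Psi_n',(H_{B_L}-E)\Psi_n'\rangle\le\varepsilon_L/L .$$

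Fix $\delta>0$. In the basis belonging to $\Psi_n'$, put $s_n(\delta)=\sum_{d_k\le\delta}d_k$. Let $Q$ project onto finitely many of the $\phi_k$ with $d_k\le\delta$, chosen to carry at least half of this sum. By (i), we have $Q\gamma_{\Psi_n'}Q\preceq C_0\delta\,Q$. Hence the trace in (2.3), with $B=B_L$, is at most $C_0\delta\operatorname{rank}B_L$. Applying (2.6) to $B_L(I-Q)$ gives
$$\limsup_ns_n(\delta)\le C(\varepsilon_L+L^{-1/5})+C_L'\sqrt\delta ,$$
with $C_L'$ independent of $\delta$. Letting first $\delta\to0$ and then $L\to\infty$, we find
$$\lim_{\delta\to0}\limsup_ns_n(\delta)=0 .$$

At most $N/\delta$ indices satisfy $d_k>\delta$. By (2.1), it follows that $\tau_K(\Psi_n')\le s_n(\delta)$ for $K\ge N/\delta$. Thus $(\Psi_n')$ is tight, and so is $(\Psi_n)$. Theorem 2.5 completes the proof. □

**Corollary 2.11** *Under the assumptions of Theorem 2.10, the set $\mathscr M_K=\{\Psi\in\mathscr M:\operatorname{rank}\gamma_\Psi\le K\}$ contains a minimizer $\Psi_K$ of $\mathcal E$ on $\mathscr M_K$ for all large $K$. The sequence $(\Psi_K)$ is relatively compact in $H^1$, and its limit points minimize $\mathcal E$ on $\mathscr M$.*

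*Proof* Let $\Psi\in\mathscr M_0$, and let $\Pi$ project onto the first $K$ vectors of its basis. Then $\Pi^{\otimes N}\Psi\in\mathbb C\mathscr M$. This is immediate under linear stability. Under occupation stability, $\Pi^{\otimes N}\Psi$ is the limit of $\prod_{K<k\le K'}(I-n_k)\Psi$ as $K'\to\infty$. Hence the union of the $\mathscr M_K$ is dense in $\mathscr M$.

Each nonempty $\mathscr M_K$ is a tight format, so $\Psi_K$ exists by Theorem 2.5. By Lemma 2.6, $(\Psi_K)$ is a minimizing sequence for $\mathscr M$. Apply Theorem 2.10. □

## 3 Application to tensor formats of quantum chemistry

### 3.1 Arbitrary constraints on the coefficients

A *coefficient tensor* is a unit vector $u\in(\ell^2)^{\otimes N}\otimes\mathfrak K$. Its density matrix $\gamma_u$ is defined as before.

**Lemma 3.1** *Let $u_n\to u$ be coefficient tensors, and let $B_n:\ell^2\to\mathfrak h$ be contractions. If $B_n^{\otimes N}u_n$ converges to a unit vector $\Psi$, then $\Psi=B^{\otimes N}u$ for a contraction $B$ that is isometric on the range of $\gamma_u$.*

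*Proof* Along a subsequence, $B_n\to B$ in the weak operator topology. Testing with elementary tensors shows that $B_n^{\otimes N}\to B^{\otimes N}$ in the same topology; compare [16, Lemma 3.5]. Thus $\Psi=B^{\otimes N}u$. Now $1=\|B^{\otimes N}u\|\le\|B_iu\|\le1$ for each $i$, which gives $\operatorname{tr}((I-B^*B)\gamma_u)=0$. □

For a set $\mathscr C$ of coefficient tensors, let $\mathscr M(\mathscr C)$ consist of all $B^{\otimes N}u$ with $u\in\mathscr C$ and $B$ as in the lemma. If $\mathscr C\subset(\mathbb C^K)^{\otimes N}\otimes\mathfrak K$, then $B$ can be chosen isometric on $\mathbb C^K$. In that case $\mathscr M(\mathscr C)$ is the set of tensors
$$\sum_{\mathbf k}\phi_{k_1}\otimes\cdots\otimes\phi_{k_N}\otimes u_{\mathbf k},$$
with $u\in\mathscr C$ and $(\phi_1,\dots,\phi_K)$ on the Stiefel manifold.

**Theorem 3.2 (Compact Coefficient Sets)** *Let $Z>N-1$. For every nonempty compact set $\mathscr C$ of coefficient tensors, $\mathscr M(\mathscr C)$ is a well-posed format.*

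*Proof* The set is invariant, and it is closed by Lemma 3.1. The tensors $B^{\otimes N}u$ and $u$ have the same nonzero occupation numbers. Compactness of $\mathscr C$ therefore implies tightness, and Theorem 2.5 applies. □

The theorem covers the following cases.

- Multiconfiguration methods with *any* finite set of determinants or spin-adapted configurations.
- The Tucker format and the three orthogonal formats of [16], of any fixed rank, and the canonical format with bounded coefficients. The same holds for normalized sums of $r$ non-orthogonal determinants with normalized orbitals and bounded coefficients.
- State-averaged methods, which minimize a weighted sum of the energies of $d$ orthonormal states with common orbitals. Enlarge $\mathfrak K$ by a factor $\mathbb C^d$ and take $u=\sum_j\sqrt{\omega_j}\,u_j\otimes e_j$, with fixed weights $\omega_j$ of sum one and orthonormal $u_j$ in a given finite-dimensional configuration space.
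- Orbital optimization for a single prescribed coefficient tensor, even one of infinite rank.

### 3.2 Infinitely many orthogonal orbitals

We first use spin orbitals. Let $\mathscr I$ be a nonempty family of $N$-element subsets of $\mathbb N$. Consider all normalized expansions in the Slater determinants indexed by $\mathscr I$, with arbitrary coefficients and arbitrary orthonormal orbitals. Let $\mathscr M_{\mathscr I}$ be the closure of this set.

**Theorem 3.3 (Configuration Sets of Bounded Overlap)** *Let $Z>N-1$, and suppose that every set of $N-1$ indices is contained in at most $C_0$ members of $\mathscr I$. Then $\mathscr M_{\mathscr I}$ is well-posed.*

*Proof* Let $\Psi$ be such an expansion, with coefficients $\alpha_S$, and complete its orbitals to a basis. The projections in (ii) only delete terms, so (ii) holds. For $\xi=\sum_kz_k\phi_k$, the Cauchy–Schwarz inequality gives
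$$\langle\xi,\gamma_\Psi\xi\rangle=\sum_{|T|=N-1}\Big|\sum_{k:\ T\cup\{k\}\in\mathscr I}\pm\bar z_k\,\alpha_{T\cup\{k\}}\Big|^2\le C_0\sum_kd_k|z_k|^2 .$$
This is (i), and Theorem 2.10 applies. □

Next let $N=2\nu$ and use spin-restricted orbitals. For a $\nu$-element set $S$, let $\Phi_S$ be the Slater determinant in which the orthonormal orbitals $\phi_k$, $k\in S$, are occupied with both spins.

The *doubly occupied format* [15] consists of all unit vectors $\sum_S\alpha_S\Phi_S$, with finitely or infinitely many orbitals.

The *strongly orthogonal geminal format* [8] is the following subset. Choose disjoint index sets $A_1,\dots,A_\nu$ and numbers $g_k$ with $\sum_{k\in A_j}|g_k|^2=1$ for each $j$. Put $\alpha_S=\prod_{k\in S}g_k$ if $S$ meets every $A_j$, and $\alpha_S=0$ otherwise. These tensors are the antisymmetrized products of $\nu$ singlet pair functions with mutually orthogonal orbital spaces.

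**Theorem 3.4 (Orthogonal Pair Formats)** *Let $N$ be even and $Z>N-1$. The doubly occupied format and the strongly orthogonal geminal format are closed and well-posed.*

*Proof* Distinct determinants $\Phi_S$ differ in at least two spin orbitals. Hence $\gamma_\Psi$ is diagonal in the $\phi_k$, and (i) holds with $C_0=1$. The projections in (ii) delete terms, which preserves the doubly occupied form. In the geminal format they either annihilate $\Psi$ or replace the sets $A_j$ by subsets. So (ii) holds in both cases, and only closedness remains to be shown.

Let a sequence $\Psi_n$ in one of the two sets converge to $\Psi$. Label the occupied orbitals of $\Psi_n$ in order of decreasing occupation. Then
$$\sum_{S\not\subset\{1,\dots,K\}}|\alpha_S^{(n)}|^2\le\tau_K(\Psi_n).$$
A convergent sequence is tight, so a subsequence of the coefficient tensors converges in norm to a doubly occupied coefficient tensor $u$.

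In the geminal format we have $d_k=2|g_k|^2$. By tightness we may thus also assume that $g^{(n)}$ converges in $\ell^2$. By a diagonal argument we may assume that, for each $k$, the label $j$ with $k\in A_j^{(n)}$ is eventually constant. Then $u$ has the geminal form.

Lemma 3.1 gives $\Psi=B^{\otimes N}u$. Since $\gamma_u$ is diagonal, the vectors $Be_k$ are orthonormal for all $k$ that occur in $u$. Hence $\Psi$ belongs to the same set. □

These minimizers cannot in general be found with finitely many orbitals. Already for $N=2$, both formats contain the exact ground state, which has infinite rank [5].

### 3.3 Formats without orthogonality

**Theorem 3.5 (Linearly Invariant Formats)** *Let $Z>N-1$. Let $\mathscr X\subset\mathscr H$ be a nonzero complex cone with $A^{\otimes N}\mathscr X\subset\mathscr X$ for all bounded $A$. Then the infimum of $\mathcal E$ over the unit vectors of $\mathscr X$ is attained at a unit vector of $\overline{\mathscr X}$, and every minimizing sequence is relatively compact in $H^1$.*

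*Proof* The unit vectors of $\overline{\mathscr X}$ form a linearly stable format. Apply Theorem 2.10 and Lemma 2.6. □

Taking the whole antisymmetric space recovers Zhislin's theorem. Further examples are the antisymmetrized geminal powers [1], the antisymmetrized products of arbitrary pair functions or of singlet pair functions, and sums of at most $r$ tensors of any of these types. Such cones need not be closed, as the canonical format shows [2]. We do not claim that the minimizer lies in $\mathscr X$ itself.

### 3.4 An ill-posed format

Theorem 2.10 does not extend to all formats.

**Proposition 3.6** *For $N=2$ and any nuclei with $Z>1$, there is a format of antisymmetric tensors on which the energy has no minimizer.*

*Proof* We use spin orbitals. Let $E_0$ be the minimal energy of a Slater determinant. Lemma 2.3 with $B=0$ shows that $E_0<0$. For $0<t<1$ and $m\in\mathbb N$, let $\mathscr M_{t,m}$ consist of all tensors
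$$\Psi=\sqrt t\,\Phi+\sqrt{1-t}\,\Theta,\qquad\Phi=\phi_1\wedge\phi_2,\qquad\Theta=\frac1{\sqrt m}\sum_{k=2}^{m+1}\phi_{2k-1}\wedge\phi_{2k},$$
with orthonormal $\phi_k$ and normalized determinants. This is a format by Theorem 3.2. We claim that
$$E(\mathscr M_{t,m})\le tE_0\qquad\text{and}\qquad\lim_{m\to\infty}E(\mathscr M_{t,m})=tE_0. \tag{3.1}$$

For the inequality, choose $\Phi$ optimal and apply Lemma 2.2 with $B$ the projection onto $\operatorname{span}\{\phi_1,\phi_2\}$.

For the limit, take minimizers $\Psi_m$ along a subsequence that realizes the lower limit of the energies, and apply Lemma 2.4. Since $\|\gamma_{\Theta_m}\|=1/m$, we have $\|(B_L)_i\Theta_m\|\to0$ for fixed $L$. By Lemma 2.2,
$$\langle\Psi_m,H_{B_L}\Psi_m\rangle=t\langle\Phi_m,H_{B_L}\Phi_m\rangle+o(1)\ge tE_0+o(1).$$
Together with (2.4), and after letting $L\to\infty$, this proves (3.1).

Now let $t_j<1/2$ increase to $1/2$. By (3.1) we can choose $m_j\to\infty$ with
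$$E_0/2<E(\mathscr M_{t_j,m_j})\le t_jE_0 .$$
Let $\mathscr M$ be the union of these sets. A sequence in $\mathscr M$ whose indices $j$ tend to infinity is not tight, and so it does not converge. Hence $\mathscr M$ is closed. Its energy is $E_0/2$, and this value is not attained. □

**Remark 3.7** The charge condition cannot be weakened to $Z\ge N-1$. Take $N=2$, a single nucleus of charge one, and the linearly stable format of spatially antisymmetric functions. By Hill's theorem [7], this sector has no spectrum below the hydrogen energy $-1/2$. Sending one electron to infinity therefore gives a minimizing sequence that is tight but has no convergent subsequence.
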